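# A short proof that the approximate partial AUC increases along the likelihood ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Komori and Eguchi justified their boosting method for the partial area under the ROC curve (pAUC) by a theorem on a smoothed version of that area. It says that the smoothed area rises strictly as a growing multiple of an increasing function of the likelihood ratio is added to a score. The limit is both the supremum of the smoothed area and the pAUC of the likelihood ratio.

**Results:** We prove the theorem without differentiation. The smoothed area is the mean over cases of a weight whose mean over controls is fixed, and monotonicity follows by comparing two scores with their pointwise maximum. Scores are arbitrary real measurable functions, with ties broken at random. Weak monotonicity, the limit and the supremum hold for every finite likelihood ratio. Strict monotonicity holds for all scores if and only if each value of the likelihood ratio has control probability less than the width of the false positive range.

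**Conclusions:** The theorem needs no smoothness or moment conditions. Its strict part needs a nondegeneracy condition, which the original statement leaves implicit and which we identify exactly.

## Background

The pAUC measures the discrimination achieved by a score over a chosen range of false positive rates. It is maximized by the likelihood ratio [1,2], but its empirical version is a step function and is hard to optimize. Komori and Eguchi [3] therefore smooth it with the normal distribution function, extending the treatment of the full AUC in [1,4]. Their Theorem 1 shows that smoothing does not change the supremum, and that the likelihood ratio gives a direction of improvement from any score.

For the full AUC, results of this kind follow by exchanging the two members of a pair of subjects. Charoenphakdee et al. [5] study the consistency of symmetric losses in that setting, and observe that symmetry makes within-class terms constant. For the pAUC, however, the thresholds move with the score. Subjects enter and leave the region being smoothed, so pairs cannot be compared one at a time.

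In this paper, we handle the moving thresholds with a conservation argument. Its ingredients have precedents. Ranks relative to the controls are the placement values of Pepe and Cai [6], and their randomized form is the distributional transform [7]. Combining a conserved integral with a pointwise maximum is the device of Crandall and Tartar [8]. Our Lemma 2 is a continuum analogue of an inequality for demand systems with substitute goods [9]. The contribution here is to recognize this structure in the approximate pAUC. None of these results is assumed in the proof.

The Methods section gives the definitions and the theorem. The Results and Discussion section compares the argument with differentiation and shows that the condition for strictness is necessary. The full proof is in Additional file 1, included below.

## Methods

### pAUC and approximate pAUC

#### Partial area under the ROC curve

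Let $g_0$ and $g_1$ be the densities of the marker vector $x$ for controls and cases. As in [3], the likelihood ratio $\Lambda=g_1/g_0$ is treated as a score, so we take it to be finite. (Additional file 2 allows the value $\infty$.) A *score* is any real measurable function of $x$. Fix $0\le\alpha_1<\alpha_2\le1$, and put
$$I=(\alpha_1,\alpha_2),\qquad \delta=\alpha_2-\alpha_1 .$$

To break ties, each subject also carries an independent uniform variable $V$ on $(0,1)$. The symbols $P$ and $E$ always refer to controls, so the mean of $Y$ over cases is $E[\Lambda Y]$. We write $E[Y;A]=E[Y1_A]$. A prime marks an independent control, and $P'$ averages over that control alone.

The *rank* and the *upper quantile function* of a score $F$ are
$$U_F=(1-V)\,P'(F'>F)+V\,P'(F'\ge F),\qquad q_F(u)=\min\{c:P(F>c)\le u\},\quad 0<u<1.$$
We use two standard facts.

**(R1)** *$U_F$ is uniform on $(0,1)$.* Order subjects by decreasing $F$, and then by increasing $V$. Then $E[U_F^n]$ is the chance that a given one of $n+1$ independent controls comes last, which is $1/(n+1)$. These moments determine the uniform law.

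**(R2)** *If $U$ is uniform and $U\ge P'(F'>F)$, then $F=q_F(U)$ almost surely.* Indeed, $q_F(U)\le F$, and the two sides have the same law. In particular, $F=q_F(U_F)$ almost surely.

The test $\{U_F\le u\}$ has false positive rate $u$, so the partial area is
$$\mathrm{pAUC}(F)=\int_I E[\Lambda;\,U_F\le u]\,du. \tag{1}$$
This is the usual area, with the ROC curve interpolated linearly across ties.

#### Approximate pAUC

Let $\mathrm H_\sigma(z)=\Phi(z/\sigma)$, where $\sigma>0$ and $\Phi$ is the standard normal distribution function. Call $B_F=\{U_F\in I\}$ the *band* of $F$. It has probability $\delta$. Define the weight
$$
w_F=\begin{cases}
\delta, & U_F\le\alpha_1,\\[2pt]
\displaystyle\int_I \mathrm H_\sigma\big(F-q_F(u)\big)\,du, & U_F\in I,\\[6pt]
0, & U_F\ge\alpha_2 .
\end{cases} \tag{2}
$$
The middle value lies strictly between $0$ and $\delta$. The approximate pAUC is
$$\mathrm{pAUC}_\sigma(F)=E[\Lambda w_F]
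=\delta\,E[\Lambda;\,U_F\le\alpha_1]+E\big[\Lambda\,\mathrm H_\sigma(F-F');\ U_F,U_F'\in I\big], \tag{3}$$
where the second equality uses (R1) and (R2).

This is the quantity in [3]. There, thresholds with $P(F\ge c_i)=\alpha_i$ are assumed to exist. The event $\{F\ge c_i\}$ is then contained in $\{U_F\le\alpha_i\}$ and has the same probability, so the two agree almost surely. Thus the first term of (3) is the rectangular part $\delta\,\mathrm{TPR}(c_1)$ of [3], and the second is the smoothed fan-shaped part. A possible atom at $c_1$ is counted once, in the rectangle. Formula (3) also makes sense when such thresholds do not exist.

### Relationship between pAUC and approximate pAUC

**Theorem 1.** *Let $F$ be a score, and let $m$ be a strictly increasing real function on an interval containing the values of $\Lambda$. For real $\gamma$, put*
$$F_\gamma=F+\gamma\,m(\Lambda),\qquad \Psi(\gamma)=\mathrm{pAUC}_\sigma(F_\gamma).$$

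*(i) If $\gamma<\tilde\gamma$, then $\Psi(\gamma)\le\Psi(\tilde\gamma)$. The inequality is strict unless $\Lambda$ is almost surely constant on the band of $F_\gamma$. In particular, $\Psi$ is strictly increasing if*
$$P(\Lambda=t)<\alpha_2-\alpha_1\quad\text{for every }t. \tag{4}$$

*(ii) Whether or not (4) holds,*
$$\sup_G\mathrm{pAUC}_\sigma(G)=\lim_{\gamma\to\infty}\Psi(\gamma)=\mathrm{pAUC}(\Lambda),$$
*where the supremum is over all scores.*

The proof is in Additional file 1. It uses only that $\mathrm H_\sigma$ is strictly increasing, tends to $1$ at $+\infty$, and satisfies $\mathrm H_\sigma(z)+\mathrm H_\sigma(-z)=1$. It therefore covers the sigmoid approximation as well.

## Results and Discussion

### Comparison with differentiation

The direct approach is to differentiate $\Psi$. Write $S=F_\gamma$ and $\eta=m(\Lambda)$. Let $f$ be the control density of $S$, and let $\phi_\sigma$ be the derivative of $\mathrm H_\sigma$. A formal calculation, which we do not use, gives
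$$
\begin{aligned}
\frac{d\Psi}{d\gamma}={}&\tfrac12E\big[\phi_\sigma(S-S')(\eta-\eta')(\Lambda-\Lambda');\ U_S,U_S'\in I\big]\\
&+f(c_1)\operatorname{Cov}(\Lambda,\eta\mid S=c_1)\int_I \mathrm H_\sigma\big(q_S(u)-c_1\big)\,du\\
&+f(c_2)\operatorname{Cov}(\Lambda,\eta\mid S=c_2)\int_I \mathrm H_\sigma\big(c_2-q_S(u)\big)\,du .
\end{aligned}
$$
To turn this into a proof, one must differentiate the implicitly defined thresholds, condition on level sets of $S$, and justify differentiation under the integral. These steps require regularity that the statement does not provide. In our argument, the single line (5) below accounts for all three terms, and the Neyman–Pearson lemma is not needed for the supremum.

We recall the proof in the supplement to [3] as following the differentiation route. That supplement was not available to us, so this comparison is with the method and not with its text. We know of no other proof for a general range $(\alpha_1,\alpha_2)$.

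### Necessity of the condition for strictness

The statement in [3] does not mention (4), but it is false without some such condition. For example, $\Psi$ is constant when $g_0=g_1$. In fact, (4) is exactly what is needed for strictness to hold for every $F$.

Suppose that $P(\Lambda=t)\ge\delta$. Since $x$ has a density, we can split the marker space into sets $T$, $B$, $L$ of probabilities $\alpha_1$, $\delta$, $1-\alpha_2$, with $B\subset\{\Lambda=t\}$. Put
$$F=(1_T-1_L)\big(1+|m(\Lambda)-m(t)|\big).$$
For $|\gamma|\le1$, the score $F_\gamma-\gamma m(t)$ is at least $1$ on $T$, zero on $B$, and at most $-1$ on $L$. So the thresholds of [3] exist, and the weight of $F_\gamma$ is almost surely $\delta$, $\delta/2$ and $0$ on these three sets. Hence $\Psi$ is constant on $[-1,1]$.

## Conclusions

The monotonicity in the Komori–Eguchi theorem comes from two properties of the weight (2). Its mean over controls is fixed, and no subject gains weight when only the scores of others rise. Adding a positive multiple of $m(\Lambda)$ therefore moves weight toward larger likelihood ratios. Under (4) the improvement is always strict, and in every case the limit is the pAUC of the likelihood ratio.

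## Additional material

### Additional file 1: Proof of Theorem 1

**Lemma 1.**

*(a) Adding a constant to $F$ does not change $w_F$.*

*(b) $E[w_F]=\alpha_1\delta+\delta^2/2$ for every score $F$.*

*(c) If $F\le M$ everywhere, then $w_M\le w_F$ at every point where $M=F$.*

*Proof.* (a) The rank is unchanged, and $q_F$ shifts by the same constant.

(b) The mean $E[w_F]$ is (3) with $\Lambda$ replaced by $1$. The first term is $\alpha_1\delta$. Exchanging the two subjects shows that the second is $\delta^2/2$, because $\mathrm H_\sigma(z)+\mathrm H_\sigma(-z)=1$.

(c) We have $q_M\ge q_F$, and at such a point $U_M\ge U_F$. Expression (2) is nonincreasing in both the rank and the quantile function. ∎

**Lemma 2.** *Let $F$ and $G$ be scores, and let $A=\{G>F\}$. Then $E[w_G-w_F;A]\ge0$. The inequality is strict if $B_F\cap A$ and $B_F\setminus A$ both have positive probability.*

*Proof.* Let $M=\max(F,G)$. By Lemma 1(c), $w_M\le w_G$ on $A$ and $w_M\le w_F$ on $A^c$. By Lemma 1(b), $E[w_M]=E[w_F]$. Hence
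$$E[w_G-w_F;A]\ \ge\ E[w_M-w_F;A]\ =\ E[w_F-w_M;A^c]\ \ge\ 0. \tag{5}$$
For strictness, recall that $q_M\ge q_F$, and consider two cases.

*Case 1: $q_M>q_F$ on a subset of $I$ of positive measure.* On $B_F\setminus A$ we have $M=F$ and $U_M\ge U_F$. So $w_M$ is either $0$ or $\int_I\mathrm H_\sigma(F-q_M(u))\,du$, and both are less than $w_F$. The third expectation in (5) is therefore positive.

*Case 2: $q_M=q_F$ almost everywhere on $I$.* Fix a point of $A$. For almost every $u\in I$ with $u>U_F$, we have $q_M(u)=q_F(u)\le F<M$, and so
$$U_M\le P'(M'\ge M)\le P'\big(M'>q_M(u)\big)\le u .$$
Thus $U_F\le\alpha_1$ implies $U_M\le\alpha_1$, and $U_F<\alpha_2$ implies $U_M<\alpha_2$. Since $M>F$ and the quantile functions agree, (2) gives $w_M\ge w_F$ on $A$, strictly on $B_F\cap A$. The second expectation in (5) is therefore positive. ∎

**Proof of Theorem 1(i).** Let $\gamma<\tilde\gamma$. Since $\Lambda=\int_0^\infty1\{\Lambda>t\}\,dt$, Fubini's theorem gives
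$$\Psi(\tilde\gamma)-\Psi(\gamma)=\int_0^\infty E\big[w_{F_{\tilde\gamma}}-w_{F_\gamma};\ \Lambda>t\big]\,dt. \tag{6}$$
If $t$ is outside the domain of $m$, then $\{\Lambda>t\}$ is empty or the whole space, and the integrand vanishes by Lemma 1(b). Otherwise put
$$G=F_{\tilde\gamma}-(\tilde\gamma-\gamma)\,m(t).$$
Then $w_G=w_{F_{\tilde\gamma}}$ by Lemma 1(a), and $\{G>F_\gamma\}=\{\Lambda>t\}$. By Lemma 2, the integrand in (6) is nonnegative. It is positive for every $t$ strictly between the essential infimum and supremum of $\Lambda$ on the band of $F_\gamma$.

These $t$ form a nonempty open interval unless $\Lambda$ is almost surely constant on the band. As the band has probability $\delta$, condition (4) excludes that possibility. ∎

**Proof of Theorem 1(ii).** Write $U_\gamma=U_{F_\gamma}$. Symmetrizing (3) gives
$$\Psi(\gamma)=\delta\,E[\Lambda;\,U_\gamma\le\alpha_1]+\tfrac12E[K_\gamma;\ U_\gamma,U_\gamma'\in I],$$
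where
$$K_\gamma=\Lambda\,\mathrm H_\sigma(F_\gamma-F_\gamma')+\Lambda'\,\mathrm H_\sigma(F_\gamma'-F_\gamma)\le\Lambda+\Lambda'.$$

Let $\gamma\to\infty$. The difference $F_\gamma-F'_\gamma$ tends to $+\infty$ if $\Lambda>\Lambda'$, tends to $-\infty$ if $\Lambda<\Lambda'$, and is constant if $\Lambda=\Lambda'$. This has two consequences.

- We have $K_\gamma\to\max(\Lambda,\Lambda')$. (When $\Lambda=\Lambda'$, equality holds for every $\gamma$.)
- By bounded convergence, $U_\gamma$ tends pointwise to a limit $U\ge P'(\Lambda'>\Lambda)$. As a limit of uniform variables, $U$ is uniform, so $\Lambda=q_\Lambda(U)$ almost surely by (R2).

Almost surely $U$ avoids $\alpha_1$ and $\alpha_2$, and $q_\Lambda$ is nonincreasing. Dominated convergence therefore gives
$$
\begin{aligned}
\lim_{\gamma\to\infty}\Psi(\gamma)
&=\delta\int_0^{\alpha_1}q_\Lambda(s)\,ds+\frac12\int_I\!\int_I q_\Lambda\big(\min(s,u)\big)\,ds\,du\\
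&=\int_I\!\int_0^u q_\Lambda(s)\,ds\,du=\mathrm{pAUC}(\Lambda).
\end{aligned}
$$
The last step is (1) with $\Lambda=q_\Lambda(U_\Lambda)$.

Finally, (i) gives $\mathrm{pAUC}_\sigma(F)=\Psi(0)\le\mathrm{pAUC}(\Lambda)$ for every score $F$. The scores $F_\gamma$ approach this bound, so it is the supremum. ∎

### Additional file 2: Infinite likelihood ratios

Theorem 1 remains true if $N=\{g_0=0<g_1\}$ has case probability $p>0$, provided $m(\infty)$ is finite so that $F_\gamma$ is a score. Read (1) and (3) as means over cases. Then $\Psi(\gamma)$ gains the term $\int_N E_V[w_{F_\gamma}]\,g_1\,dx$, where $E_V$ averages over $V$. Also $\mathrm{pAUC}(\Lambda)$ gains $\delta p$, since $U_\Lambda=0$ on $N$.

The new term is nondecreasing in $\gamma$. Indeed, for $\gamma<\tilde\gamma$ we have $F_{\tilde\gamma}-(\tilde\gamma-\gamma)m(\infty)\le F_\gamma$, with equality on $N$, and Lemma 1(a) and (c) apply. At a point of $N$, the difference $F_\gamma-F_\gamma'$ tends to $+\infty$ for almost every control. Hence $U_\gamma\to0$ and $w_{F_\gamma}\to\delta$ there, and the new term tends to $\delta p$, as required.
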